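# On the exact size of the Devil's staircase associated to a balanced pair of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0,A_1$ be real $2\times2$ matrices such that $A_0$, $A_1$ and $A_0A_1$ have only positive eigenvalues and $\rho(A_0A_1)>\rho(A_0)\rho(A_1)$. The joint spectral radius of $\{A_0,\alpha A_1\}$ is attained along Sturmian sequences whose ratio is a Devil's staircase in $\alpha$. For the pairs which they studied, Morris and Sidorov proved that the set $E$ of parameters with irrational ratio has Hausdorff dimension zero. We determine the Hausdorff and packing measures of $E$ for every gauge function $h$. The Hausdorff measure is zero if $\sum 1/(n^3h(e^{-n}))$ diverges, and is not $\sigma$-finite otherwise. The packing measure with gauge $(\log t)^{-2}$ is, up to an explicit density, the derivative of the staircase. We also find the exact logarithmic length of every interior step, and the exact modulus of continuity away from the ratios $0$ and $1$. Finally, when the matrices have algebraic entries and the ratio has irrationality exponent greater than three, we prove that $\alpha$ and the joint spectral radius are algebraically independent.

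## 1. Introduction

Write $\rho(A)$ for the spectral radius of a matrix $A$. Following G.-C. Rota and G. Strang [17], the *joint spectral radius* of a finite set $\mathsf A$ of square matrices is
$$\varrho(\mathsf A):=\lim_{n\to\infty}\max\left\{\|B_n\cdots B_1\|^{1/n}: B_i\in\mathsf A\right\}.$$
The set $\mathsf A$ has the *finiteness property* if $\varrho(\mathsf A)=\rho(B_n\cdots B_1)^{1/n}$ for some $B_1,\dots,B_n\in\mathsf A$. J. Lagarias and Y. Wang [10] conjectured that this always holds. T. Bousch and J. Mairesse [3] found counterexamples inside families of the form $\{A_0,\alpha A_1\}$, and further examples of this form were given in [2, 6]. In these families the fastest growth occurs along Sturmian sequences, in which the second matrix has a frequency $\mathfrak r(\alpha)$. The finiteness property fails precisely on the set $E$ where $\mathfrak r(\alpha)$ is irrational.

I. D. Morris and N. Sidorov [16, Theorem 2.3] studied $\mathfrak r$ for non-negative $2\times2$ pairs satisfying certain technical hypotheses and a Sturmian hypothesis. They showed that each rational in $(0,1)$ is attained on a non-degenerate interval, or *step*, gave formulae for its endpoints, and proved that $E$ has Hausdorff dimension zero. They also obtained an exponential upper bound for the lengths of the steps, and observed that $\mathfrak r$ is not Hölder continuous.

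Later work has enlarged the class of pairs known to have Sturmian behaviour. O. Jenkinson and M. Pollicott [9] obtained a Devil's staircase for an open set of pairs. P. Laskawiec [11] showed that every co-parallel pair has exactly one Sturmian maximising measure. R. Gao [4] proved that every pair in a slightly larger class, the balanced pairs, has a unique maximising measure, and that this measure is Sturmian.

In this paper we replace the qualitative conclusions of Morris and Sidorov by exact ones, for all balanced pairs. Firstly, we show that the ratio of the endpoints of an interior step is given by a closed formula involving one trace and one invariant of the pair. Secondly, we compute every Hausdorff measure and every packing measure of $E$. No doubling condition or regular variation is assumed of the gauge function. No Hausdorff measure is positive and $\sigma$-finite on $E$, whereas a logarithmic packing measure is, and the staircase can be recovered by integrating against it. Finally, we give a partial answer to the question, raised in [16, §8], of whether irrational ratios must come from irrational parameters.

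The closest metric results of which we know concern a different staircase, the rotation number of a contracted rotation. There M. Laurent and A. Nogueira [12] proved that the exceptional set has dimension zero. S. Janson and A. Öberg [8] showed that its Hausdorff measure is finite for the gauge $|\log t|^{-2}$ and positive for $|\log t|^{-1}$. The recent preprint [20] studies logarithmic Hausdorff measures in that setting by means of a Farey metric. The reduction to Farey intervals is common to those works and this one, and for particular gauges the Farey-interval estimates of §5 may overlap with [20].

Our formula for the steps has a counterpart in hyperbolic geometry. G. McShane and I. Rivin [15] showed that the stable norm of a punctured torus has exponentially small corners, and R. Hines [7] derived an infinite product identity by computing the corresponding one-sided derivatives.

## 2. Notation and statement of results

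**Definition 2.1.** A pair $(A_0,A_1)$ of real $2\times2$ matrices is *balanced* if all eigenvalues of $A_0$, $A_1$ and $A_0A_1$ are positive real numbers and $\rho(A_0A_1)>\rho(A_0)\rho(A_1)$.

In §3 we check that such pairs are balanced in the sense of [4]. We also check that they include every pair satisfying the hypotheses of [16], and every non-negative pair for which $E$ is nonempty.

Fix a balanced pair. For $\alpha>0$ let $\varrho(\alpha):=\varrho(\{A_0,\alpha A_1\})$. For $\gamma\in[0,1]$ let $\mu_\gamma$ be the Sturmian measure on $\{0,1\}^{\mathbb N}$ under which the symbol $1$ has frequency $\gamma$, and put
$$S(\gamma):=\lim_{n\to\infty}\frac1n\int\log\|A_{x_n}\cdots A_{x_1}\|\,d\mu_\gamma(x).$$
This function is continuous and strictly concave (Proposition 3.1). The *1-ratio* $\mathfrak r(\alpha)$ is the point of $[0,1]$ at which $S(\gamma)+\gamma\log\alpha$ is greatest. The set of $\alpha>0$ for which the finiteness property fails is
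$$E=\mathfrak r^{-1}\big((0,1)\setminus\mathbb Q\big).$$
For $Y\subseteq(0,1)$ we write $E_Y:=E\cap\mathfrak r^{-1}(Y)$.

Our results involve the two quantities
$$\chi(\gamma):=2S(\gamma)-(1-\gamma)\log\det A_0-\gamma\log\det A_1,\qquad \kappa:=-\frac{\det(A_0A_1-A_1A_0)}{\det A_0\det A_1}.$$
Here $\chi(\gamma)$ is the gap between the two Lyapunov exponents of $\mu_\gamma$. We shall see that $\kappa>0$ and that $\chi>0$ on $(0,1)$.

A *gauge function* is a continuous non-decreasing $h:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The associated Hausdorff measure is
$$\mathcal H^h(F):=\lim_{\delta\to0}\inf\Big\{\sum h(\operatorname{diam}U_i):F\subseteq\bigcup U_i,\ \operatorname{diam}U_i\le\delta\Big\}.$$
Write $B(x,r):=[x-r,x+r]$ and
$$\mathcal P_0^h(F):=\lim_{\delta\to0}\sup\Big\{\sum h(2r_i): B(x_i,r_i)\text{ disjoint},\ x_i\in F,\ 0<r_i\le\delta\Big\}.$$
The packing measure $\mathcal P^h(F)$ is the infimum of $\sum\mathcal P_0^h(F_j)$ over countable covers $(F_j)$ of $F$. Lebesgue measure is denoted by $|\cdot|$. Intervals have nonempty interior, and fractions are in least terms.

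Our main result is the following.

**Theorem 2.2.** *Let $(A_0,A_1)$ be a balanced pair and let $h$ be a gauge function.*

**(i)** *For each $p/q\in(0,1)$ the set $\mathfrak r^{-1}(p/q)$ is an interval $[\alpha^-_{p/q},\alpha^+_{p/q}]$, and*
$$\frac{\alpha^-_{p/q}}{\alpha^+_{p/q}}=\left(1-\frac{\kappa}{4\sinh^2\big(q\chi(p/q)/2\big)}\right)^{q}.$$

**(ii)** *Let $J\subseteq(0,1)$ be an interval. If the series*
$$\sum_{n=1}^\infty\frac1{n^3h(e^{-n})}\tag{2.1}$$
*diverges, then $\mathcal H^h(E_J)=0$. If it converges, then $E_J$ is not a countable union of sets of finite $\mathcal H^h$-measure.*

**(iii)** *Let $\Lambda:=\limsup_{t\to0}h(t)(\log t)^2$ and let $Y\subseteq(0,1)$ be a Borel set. If $0<\Lambda<\infty$ then*
$$\mathcal P^h(E_Y)=\Lambda\int_Y\frac{d\gamma}{\chi(\gamma)^2}.$$
*If $\Lambda=0$ then $\mathcal P^h(E)=0$. If $\Lambda=\infty$ and $|Y|>0$ then $\mathcal P^h(E_Y)=\infty$.*

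**(iv)** *Let $L\subset(0,1)$ be a compact interval. Let $\mathcal N_L(\varepsilon)$ be the least number of intervals of length $\varepsilon$ which cover $E_L$. Let $\omega_L(\varepsilon)$ be the greatest value of $|\mathfrak r(\alpha)-\mathfrak r(\beta)|$ for $\alpha,\beta\in\mathfrak r^{-1}(L)$ with $|\alpha-\beta|\le\varepsilon$. Then as $\varepsilon\to0$,*
$$\mathcal N_L(\varepsilon)\sim\frac{3(\log\varepsilon)^2}{\pi^2}\int_L\frac{d\gamma}{\chi(\gamma)^2},\qquad \omega_L(\varepsilon)\sim\frac1{|\log\varepsilon|}\max_{p/q\in L}\frac{\chi(p/q)}q.$$

Taking $h(t)=t^s$ in (ii) recovers the dimension statement of [16]. The same choice in (iii) shows that the packing dimension of $E$ is also zero. At the critical scale we obtain:

**Corollary 2.3.** *For a balanced pair, no gauge function gives $E$ positive $\sigma$-finite Hausdorff measure. If $h_s(t)=|\log t|^{-2}(\log|\log t|)^s$ for small $t$, then $\mathcal H^{h_s}(E)$ is zero for $s\le1$ and infinite for $s>1$. Moreover, for every $\alpha>0$,*
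$$\mathfrak r(\alpha)=\int_{E\cap(0,\alpha]}\chi(\mathfrak r(\beta))^2\,d\mathcal P^{h_0}(\beta).$$

For irrational $\gamma\in(0,1)$ the set $\mathfrak r^{-1}(\gamma)$ is a single point (see §4), which we denote by $\alpha_\gamma$.

**Example 2.4.** For the pair $A_0=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $A_1=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ of [2, 6] we have $\kappa=1$. Let $\tau_{p/q}$ be the trace of the product along one period of a Sturmian sequence of ratio $p/q$. Part (i) becomes
$$\frac{\alpha^-_{p/q}}{\alpha^+_{p/q}}=\left(\frac{\tau_{p/q}^2-5}{\tau_{p/q}^2-4}\right)^q.$$
The ratios $1/2$, $1/3$, $1/4$ give $(4/5)^2$, $(11/12)^3$, $(20/21)^4$, in agreement with the table in [16]. Since $\alpha^-_{1/2}=4/5$ and $|E|=0$, for every irrational $\gamma\in(0,1/2)$ we obtain an absolutely convergent product with rational factors:
$$\alpha_\gamma=\frac45\prod_{\gamma<p/q<1/2}\left(\frac{\tau_{p/q}^2-5}{\tau_{p/q}^2-4}\right)^q.$$

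Our second result concerns the arithmetic nature of $\alpha_\gamma$.

**Theorem 2.5.** *Let $(A_0,A_1)$ be a balanced pair with algebraic entries. Let $\gamma\in(0,1)$ be an irrational number whose convergents $p_n/q_n$ satisfy $\limsup q_{n+1}/q_n^2=\infty$. Then $\alpha_\gamma$ and $\varrho(\alpha_\gamma)$ are algebraically independent over $\mathbb Q$.*

The hypothesis holds whenever $\gamma$ has irrationality exponent greater than $3$. We do not decide whether $\alpha_\gamma$ is irrational for the remaining $\gamma$, which include the ratio of the explicit counterexample in [6].

## 3. Convex analysis and Farey intervals

Multiplying $A_0$ and $A_1$ by positive constants rescales the parameter $\alpha$ and leaves $\chi$ and $\kappa$ unchanged. Suppose for the moment that both determinants equal $1$.

A balanced pair is not simultaneously triangularisable, since $\rho(A_0A_1)>\rho(A_0)\rho(A_1)$. In a basis consisting of a leading eigenvector of each matrix we therefore have
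$$A_0=\begin{pmatrix}e^a&x\\0&e^{-a}\end{pmatrix},\qquad A_1=\begin{pmatrix}e^{-b}&0\\y&e^b\end{pmatrix},\qquad a,b\ge0.\tag{3.1}$$
The inequality $\operatorname{tr}A_0A_1>2\cosh(a+b)$ reads $xy>4\sinh a\sinh b$, and after changing the sign of a basis vector we may take $x,y>0$. In particular every product of $A_0$ and $A_1$ has positive eigenvalues.

On the projective line, $A_0$ fixes $\infty$ and $-x/(2\sinh a)$, while $A_1$ fixes $0$ and $-2\sinh b/y$. These points satisfy
$$-\infty\le-\frac{x}{2\sinh a}<-\frac{2\sinh b}{y}\le0.$$
Thus the pair is of type (h), (m) or (p) in [4, Definition 1.1], according as neither, one or both of $a,b$ vanish. We may consequently use the following result [4, Theorem 1.1 and Lemma 4.6].

**Proposition 3.1 (Gao).** *For a balanced pair, $S$ is continuous and strictly concave on $[0,1]$. Exactly one shift-invariant probability measure has top Lyapunov exponent equal to the logarithm of the joint spectral radius, and this measure is Sturmian.*

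Applying this to $(A_0,\alpha A_1)$ gives
$$\log\varrho(\alpha)=\max_{\gamma\in[0,1]}\big(S(\gamma)+\gamma\log\alpha\big),$$
and shows that the finiteness property holds if and only if $\mathfrak r(\alpha)$ is rational. For the pairs considered in [16], these two facts and the stated properties of $S$ already follow from the Sturmian hypothesis and [16, Proposition 3.4 and Corollary 5.2]. We use nothing else from Proposition 3.1.

By elementary convex analysis, $\mathfrak r$ is continuous and non-decreasing, and
$$\frac{d\log\varrho(\alpha)}{d\log\alpha}=\mathfrak r(\alpha),\qquad \mathfrak r^{-1}(\gamma)=\left[e^{-S'_-(\gamma)},e^{-S'_+(\gamma)}\right]\quad(0<\gamma<1),\tag{3.2}$$
where $S'_\pm$ are the one-sided derivatives. The function $\chi$ is strictly concave and is non-negative at $0$ and $1$, so it is positive on $(0,1)$. If $L\subset(0,1)$ is a compact interval, then $\chi$ is Lipschitz on $L$ and $\mathfrak r^{-1}(L)$ is a compact subset of $(0,\infty)$.

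**Remark 3.2.** A pair satisfying the hypotheses of [16] is balanced. Indeed, for the matrices $B_1,B_2$ associated to a standard pair of words, inequality (5.1) of that paper gives
$$\det(B_1B_2-B_2B_1)=\operatorname{tr}(B_1^2B_2^2)-\operatorname{tr}\big((B_1B_2)^2\big)<0.$$
For the standard pairs $(0,1)$, $(0,01)$, $(10,1)$ these determinants have the form $\Delta$, $\Delta\det A_0$, $\Delta\det A_1$. Hence $A_0$ and $A_1$ have positive determinant. A non-negative $2\times2$ matrix with positive determinant has positive eigenvalues. The inequality $\rho(A_0A_1)>\rho(A_0)\rho(A_1)$ follows from the strict concavity of $S$.

**Remark 3.3.** If a non-negative pair is not balanced, then $\{A_0,\alpha A_1\}$ has the finiteness property for every $\alpha$. This is essentially contained in [11]. The claim is clear for simultaneously triangularisable pairs, and when some determinant is non-positive it is [11, Theorem 1.10(b),(c)].

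Otherwise, normalise the determinants and use a basis of non-negative leading eigenvectors to obtain (3.1). We have $x,y\ge0$ because all powers of $A_0$ and $A_1$ preserve the non-negative quadrant, and so $0<xy\le4\sinh a\sinh b$. For the norm $|v_1|+x|v_2|/(2\sinh a)$ each matrix has operator norm equal to its spectral radius, which proves the claim.

We next recall some standard facts about Farey fractions (see [5, Chapter III]). A *Farey interval* is an open interval $I=(p/q,p'/q')\subseteq(0,1)$ with $p'q-pq'=1$. Its length is $1/(qq')$. We write
$$Q(I):=q+q',\qquad D(I):=\max\{q,q'\}.$$
The mediant $(p+p')/(q+q')$ cuts $I$ into two Farey intervals, and every Farey interval arises from $(0,1)$ by repeating this operation. A *dissection* of $I$ is a finite family of disjoint Farey subintervals which covers all but finitely many points of $I$.

For real $N\ge1$, we say that $I$ has *order $N$* if $D(I)\le N<Q(I)$. These are the intervals between consecutive fractions of denominator at most $N$, and they satisfy $N^{-2}\le|I|\le2/N$. Every $I$ with $D(I)\le N$ has a dissection into intervals of order $N$. We also use the classical equidistribution of Farey fractions: for any interval $J\subseteq(0,1)$,
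$$\#\{p/q\in J:q\le N\}\sim\frac{3}{\pi^2}|J|N^2.\tag{3.3}$$

Define $M_{0/1}:=A_0$ and $M_{1/1}:=A_1$, and for each Farey interval $(p/q,p'/q')$ put
$$M_{(p+p')/(q+q')}:=M_{p/q}M_{p'/q'}.$$
Then $M_{p/q}$ is the product along a Christoffel word, which is one period of a Sturmian sequence of ratio $p/q$, as is its reversal (see [1]). Hence $\log\rho(M_{p/q})=qS(p/q)$, and the ratio of the eigenvalues of $M_{p/q}$ is $e^{q\chi(p/q)}$.

For a matrix $U$ with distinct positive eigenvalues, let $P_U:=\lim\rho(U)^{-k}U^k$. The next lemma is the computation of [16, §5] in our notation.

**Lemma 3.4.** *Let $(p/q,p'/q')$ be a Farey interval, and put $U:=M_{p/q}$, $V:=M_{p'/q'}$. Then*
$$\begin{aligned}S'_+(p/q)&=q\log\operatorname{tr}(P_UV)-q'\log\rho(U)&&\text{if }p/q>0,\\ S'_-(p'/q')&=q\log\rho(V)-q'\log\operatorname{tr}(UP_V)&&\text{if }p'/q'<1.\end{aligned}$$

*Proof.* The fraction $(kp+p')/(kq+q')$ has matrix $U^kV$ and exceeds $p/q$ by $1/(q(kq+q'))$. The corresponding difference quotient of $S$ is
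$$q\log\rho\big(\rho(U)^{-k}U^kV\big)-q'\log\rho(U).$$
As $k\to\infty$ this tends to the finite number $S'_+(p/q)$. The matrix $P_UV$ has rank one and non-negative trace, so its spectral radius equals its trace. This proves the first formula. The second follows in the same way from the products $UV^k$. ∎

## 4. Preimages of rational points

In this section we prove Theorem 2.2(i) and deduce the estimates on which the rest of the paper depends.

Let $I=(p/q,p'/q')$ be a Farey interval, and put $Q:=q+q'$, $U:=M_{p/q}$, $V:=M_{p'/q'}$ and $W:=UV$. When computing ratios of parameters we may assume that $\det A_0=\det A_1=1$. The spectral radii of $U,V,W$ are then $e^a,e^b,e^c$, where
$$2a=q\chi(p/q),\qquad 2b=q'\chi(p'/q'),\qquad 2c=Q\chi\big((p+p')/Q\big).$$
Strict concavity gives $c>a+b$.

Since $UW-WU=U(UV-VU)$ and $WV-VW=(UV-VU)V$, induction shows that $\det(UV-VU)=-\kappa$ for every Farey interval. Fricke's identity
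$$-\det(UV-VU)=(\operatorname{tr}U)^2+(\operatorname{tr}V)^2+(\operatorname{tr}W)^2-\operatorname{tr}U\operatorname{tr}V\operatorname{tr}W-4$$
therefore becomes
$$\kappa=4\big(\cosh c-\cosh(a+b)\big)\big(\cosh c-\cosh(a-b)\big).\tag{4.1}$$
In particular $\kappa>0$.

*Proof of Theorem 2.2(i).* Every rational in $(0,1)$ is the mediant of some Farey interval $I$. Let $[\alpha^-,\alpha^+]$ be its preimage. Applying Lemma 3.4 to the two halves of $I$ and using (3.2), we find
$$\frac{\alpha^-}{\alpha^+}=\left(\frac{\operatorname{tr}(UP_W)\operatorname{tr}(P_WV)}{\rho(W)}\right)^Q.$$
Choose a basis in which $W=\operatorname{diag}(e^c,e^{-c})$, and write $U=(u_{ij})$. Then $\operatorname{tr}(UP_W)=u_{11}$. Since $V=U^{-1}W$, we also have $\operatorname{tr}(P_WV)=u_{22}e^c$. The quantity in brackets is thus $u_{11}u_{22}=1+u_{12}u_{21}$. On the other hand,
$$-\kappa=\det(UW-WU)=4u_{12}u_{21}\sinh^2c,$$
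and the result follows. ∎

**Proposition 4.1.** *Let $L\subset(0,1)$ be a compact interval. For all $p/q\in L$, all Farey intervals $I\subset L$ and all $\gamma\in I$,*
$$|\mathfrak r^{-1}(p/q)|\asymp qe^{-q\chi(p/q)},\qquad|\mathfrak r^{-1}(I)|\asymp Q(I)e^{-Q(I)\chi(\gamma)},$$
*with implied constants depending only on the pair and on $L$.*

*Proof.* On $\mathfrak r^{-1}(L)$, lengths in the coordinates $\alpha$ and $\log\alpha$ are comparable. By Theorem 2.2(i), the logarithmic length of the step at $p/q$ is positive, and is asymptotic to $\kappa qe^{-q\chi(p/q)}$ as $q\to\infty$, uniformly on $L$. This gives the first estimate.

Since $\chi$ is Lipschitz on $L$ and $Q|I|\le2$, both $2a+2b$ and $2c$ equal $Q\chi(\gamma)+O(1)$. The lower bound for $|\mathfrak r^{-1}(I)|$ follows, because this set contains the step at the mediant.

By Lemma 3.4, the logarithmic length of $\mathfrak r^{-1}(I)$ is
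$$S'_+(p/q)-S'_-(p'/q')=q\log\frac{\operatorname{tr}(P_UV)}{e^b}+q'\log\frac{\operatorname{tr}(UP_V)}{e^a}.\tag{4.2}$$
We have $P_U=(U-e^{-a}\mathrm{Id})/(2\sinh a)$. The last factor in (4.1) exceeds $2\sinh a\sinh b$, and $e^b>2\sinh b$. Hence
$$\frac{\operatorname{tr}(P_UV)}{e^b}-1=\frac{\cosh c-\cosh(a+b)}{e^b\sinh a}\le\frac{\kappa}{16\sinh^2a\sinh^2b}.$$
The same bound holds for $e^{-a}\operatorname{tr}(UP_V)-1$. As $a$ and $b$ are bounded away from zero, (4.2) is $O(Qe^{-2a-2b})$, as required. ∎

An irrational $\gamma$ lies in Farey intervals with arbitrarily large $Q$, so $\mathfrak r^{-1}(\gamma)$ is a single point. Thus $\mathfrak r$ maps $E$ bijectively onto $(0,1)\setminus\mathbb Q$.

**Corollary 4.2.** *Let $L\subset(0,1)$ be a compact interval, let $\lambda>0$, and put $N:=\lambda|\log\varepsilon|$. The following hold for all sufficiently small $\varepsilon>0$.*

*(a) If $\lambda\min_L\chi>1$, then $|\mathfrak r^{-1}(I)|<\varepsilon$ for every Farey interval $I$ of order $N$ which meets $L$.*

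*(b) If $\lambda\max_L\chi<1$, then $|\mathfrak r^{-1}(p/q)|>\varepsilon$ for every $p/q\in L$ with $q\le N$.*

*Proof.* For (a), apply Proposition 4.1 on a slightly larger interval, taking $\gamma\in I\cap L$ and using $Q(I)>N$. Part (b) follows from the first estimate of that proposition. ∎

## 5. Preimages of irrational points: Hausdorff measures

We now prove Theorem 2.2(ii). If $\psi(x)=h(e^{-\sigma x})$ for some $\sigma>0$, then $\psi$ is positive and non-increasing. By Cauchy condensation, (2.1) converges if and only if
$$\sum_{k=0}^\infty\frac1{B^{2k}\psi(B^k)}<\infty,\tag{5.1}$$
whatever the values of $\sigma>0$ and $B>1$.

The main difficulty is the divergence case. Covering by all Farey intervals of order $N$ costs at most about $N^2\psi(N)$, and this bound may tend to infinity even though the series diverges. Intervals with one small denominator are cheaper in proportion to their length. The next lemma uses a suitable proportion of such intervals at each of many scales.

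**Lemma 5.1.** *Let $\psi:[1,\infty)\to(0,\infty)$ be non-increasing, and suppose that the series (5.1) diverges for $B=4$. For a Farey interval $I$, let $c(I)$ be the infimum of $\sum_J\psi(Q(J))$ over all dissections $\{J\}$ of $I$. Then $c(I)=0$ for every $I$.*

*Proof.* Put $t(N):=1/(N^2\psi(N))$. An interval $J$ of order $N$ satisfies $\psi(Q(J))\le\psi(N)\le|J|/t(N)$, so
$$c(I)\le|I|/t(N)\qquad\text{whenever }D(I)\le N.\tag{5.2}$$
We may therefore assume that $t$ is bounded on the powers of $4$, say by $\tau$.

*Choice of scales.* Call a power $N$ of $4$ a *record* if $Nt(N)\ge N't(N')$ for all smaller powers $N'$ of $4$. If $N$ is a record, then $t(4^lN)\le4^{-l}t(N)$ for every power $4^lN$ which precedes the next record. Hence the sum of $t$ over the records diverges. It follows that $Nt(N)$, which is non-decreasing along the records, tends to infinity along them.

Fix a Farey interval $I_0$ and a number $T>0$. For records $N_1<\dots<N_k$ write
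$$t_j:=t(N_j),\qquad T_j:=t_j+\dots+t_k,\qquad\theta_j:=t_j/T_j.$$
By the preceding paragraph we can choose these records so that
$$N_1t_1\ge(T+\tau)D(I_0),\qquad T\le T_1\le T+\tau.$$
Let $m$ be the least index with $\theta_m\ge1/8$; it exists because $\theta_k=1$. Define $R_j:=8\theta_jN_j$ for $j<m$, and $R_m:=N_m$. Since $N_jt_j$ is non-decreasing and $T_j$ is decreasing,
$$D(I_0)\le R_1\le\dots\le R_m,\qquad R_j\le N_j.$$
We claim that for $1\le j\le m$,
$$c(I)\le64|I|/T_j\qquad\text{whenever }D(I)\le R_j.\tag{5.3}$$
The case $j=1$ gives $c(I_0)\le64/T$, which proves the lemma because $T$ is arbitrary.

*Proof of the claim.* For $j=m$ the claim follows from (5.2). Let $j<m$, and assume (5.3) for all larger indices. Since $c$ is subadditive under dissection, we may suppose that $I$ has order $R_j$. Its denominators $q\le q'$ then satisfy $R_j/2<q'\le R_j$.

Put $K_0:=I$. For $n\ge1$, cut $K_{n-1}$ at its mediant. Let $K_n$ be the part adjacent to the endpoint of $I$ with denominator $q$, and let $J_n$ be the other part. Then
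$$\frac{|K_n|}{|I|}=\frac{q'}{q'+nq},\qquad Q(K_n)=q'+(n+1)q,\qquad D(J_n)=q'+nq.$$
Let $\nu\ge0$ be maximal with $q'+\nu q\le N_j$. We use the dissection of $I$ into $K_\nu,J_1,\dots,J_\nu$. As $Q(K_\nu)>N_j$ and $|I|\ge R_j^{-2}$, we have
$$c(K_\nu)\le\psi(N_j)\le\frac{R_j^2|I|}{N_j^2t_j}=\frac{64\theta_j|I|}{T_j},\qquad\frac{|K_\nu|}{|I|}\ge\frac{R_j}{2N_j}=4\theta_j.\tag{5.4}$$

For $1\le n\le\nu$ we have $D(J_n)\le N_j\le R_m$. Apply (5.3) to $J_n$ with the least index $i>j$ for which $D(J_n)\le R_i$. Since $1/T_{i+1}-1/T_i=\theta_i/T_{i+1}$, this gives
$$c(J_n)\le64|J_n|\Bigg(\frac1{T_{j+1}}+\sum_{\substack{j<i<m\\R_i<D(J_n)}}\frac{\theta_i}{T_{i+1}}\Bigg).\tag{5.5}$$

Fix $i$ with $j<i<m$, and let $n\ge1$ be least with $q'+nq>R_i$. Every $J_l$ with $D(J_l)>R_i$ lies in $K_{n-1}$, and $q'+(n-1)q>R_i/2$. The total length of these intervals is therefore at most
$$\frac{2R_j}{R_i}|I|\le2\cdot4^{j-i}\,\frac{\theta_j}{\theta_i}\,|I|.$$
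Moreover $T_{i+1}=T_{j+1}\prod_{l=j+1}^i(1-\theta_l)\ge2^{j-i}T_{j+1}$. Summing (5.5) over $n$ and using (5.4), we obtain
$$\frac{c(I)}{64|I|}\le\frac{\theta_j}{T_j}+\frac{1-4\theta_j}{T_{j+1}}+\frac{2\theta_j}{T_{j+1}}\sum_{i>j}2^{j-i}\le\frac{1-\theta_j}{T_{j+1}}=\frac1{T_j}.$$
This completes the induction. ∎

*Proof of Theorem 2.2(ii).* Let $I_0$ be a Farey interval whose closure lies in $(0,1)$. Countably many such intervals cover the irrationals of $(0,1)$, and every subinterval of $(0,1)$ contains one. It therefore suffices to treat $E_{I_0}$.

Suppose that (2.1) diverges. By Proposition 4.1 there is $\sigma>0$ such that $|\mathfrak r^{-1}(I)|\le e^{-\sigma Q(I)}$ for every Farey interval $I\subseteq I_0$ with $Q(I)$ sufficiently large. Put $\psi(x):=h(e^{-\sigma x})$. For each $\eta>0$, Lemma 5.1 provides a dissection of $I_0$ with $\sum\psi(Q(I))<\eta$. Since $\psi$ is positive, the least value of $Q$ in this dissection tends to infinity as $\eta\to0$. The preimages of its members thus cover $E_{I_0}$, have uniformly small diameters, and satisfy $\sum h(|\mathfrak r^{-1}(I)|)<\eta$ for small $\eta$. Hence $\mathcal H^h(E_{I_0})=0$.

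Now suppose that (2.1) converges. We combine the mass distribution principle with the counting argument from the convergence case of Khinchin's theorem. Choose $\sigma$ such that $|\mathfrak r^{-1}(p/q)|\ge e^{-\sigma q}$ for all $p/q\in I_0$, and again put $\psi(x):=h(e^{-\sigma x})$. Since $\mathfrak r(E_{I_0})$ has positive Lebesgue measure, it is enough to show that $\mathfrak r(F)$ is null whenever $F\subseteq E_{I_0}$ and $\mathcal H^h(F)<\infty$.

Fix $\eta>0$, and call a Farey interval $I\subseteq I_0$ *bad* if $|I|>\eta\psi(Q(I))$. Suppose that $I$ is bad, that $2^k\le Q(I)<2^{k+1}$, and that $q$ is its smaller denominator. Then $|I|\le2^{1-k}/q$, and so
$$q<X_k:=\frac{2^{1-k}}{\eta\psi(2^{k+1})}.$$
Each such $I$ lies within $2^{1-k}/q$ of one of the fewer than $q$ fractions in $(0,1)$ with denominator $q$. The union of these bad intervals therefore has measure at most
$$m_k:=2^{2-k}X_k=\frac{8}{\eta\,4^k\psi(2^{k+1})}.$$
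By (5.1), $\sum m_k<\infty$.

Given $k_0$, cover $F$ by countably many sets $U_i\subseteq F$ with diameters less than $\exp(-\sigma2^{k_0})$ and with $\sum h(\operatorname{diam}U_i)\le\mathcal H^h(F)+1$. Sets with at most one point contribute a null set to $\mathfrak r(F)$, and we discard them.

For each remaining $U_i$, let $I_i$ be the smallest Farey interval containing $\mathfrak r(U_i)$. Its mediant separates two points of $\mathfrak r(U_i)$, so $U_i$ has points on both sides of the corresponding step. Thus $\operatorname{diam}U_i\ge e^{-\sigma Q(I_i)}$. It follows that $Q(I_i)>2^{k_0}$, and that either $I_i$ is bad or $|I_i|\le\eta h(\operatorname{diam}U_i)$. The outer measure of $\mathfrak r(F)$ is consequently at most
$$\eta\big(\mathcal H^h(F)+1\big)+\sum_{k\ge k_0}m_k.$$
Letting $k_0\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 6. Preimages of irrational points: packing measures

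In this section we prove parts (iii) and (iv) of Theorem 2.2. For irrational $\gamma$, let $I_N(\gamma)$ be the Farey interval of order $N$ which contains $\gamma$. We first show that the bound $|I_N(\gamma)|\ge N^{-2}$ is almost surely sharp along any prescribed sequence of scales.

**Lemma 6.1.** *If $N_k\to\infty$, then $\liminf_{k\to\infty}N_k^2|I_{N_k}(\gamma)|=1$ for almost every $\gamma\in(0,1)$.*

*Proof.* Fix $\delta\in(0,1/4)$. Let $G_N$ be the union of the Farey intervals whose denominators both lie in $((1-2\delta)N,N]$. These intervals have order $N$ and length at most $((1-2\delta)N)^{-2}$.

Let $J\subseteq(0,1)$ be an interval, and let $p/q$ lie in its middle third with $q\le\delta N$. Let $(p/q,p'/q')$ be the interval of order $N$ with left endpoint $p/q$. Then $N-q<q'\le N$, so
$$\left(\frac{p'}{q'},\frac{p'-p}{q'-q}\right)$$
is one of the intervals forming $G_N$. It determines $p/q$, lies within $2/N$ of $p/q$, and has length at least $N^{-2}$. By (3.3),
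$$\liminf_{N\to\infty}|G_N\cap J|\ge\delta^2|J|/\pi^2.$$
The set $\limsup_kG_{N_k}$ thus fills a proportion at least $\delta^2/\pi^2$ of every interval. By the Lebesgue density theorem it has full measure. Now let $\delta\to0$ along a sequence. ∎

Let $\mu$ be the Lebesgue–Stieltjes measure of $\mathfrak r$. Then $\mu(B)=|\mathfrak r(B)|$ for intervals $B$, and $\mu(E_Y)=|Y|$ for Borel sets $Y\subseteq(0,1)$. For $\alpha\in E$ define
$$\Theta(\alpha):=\limsup_{r\to0}\frac{h(2r)}{\mu(B(\alpha,r))}.$$

**Lemma 6.2.** *We have $\Theta(\alpha_\gamma)\le\Lambda/\chi(\gamma)^2$ for every irrational $\gamma\in(0,1)$, with equality for almost every $\gamma$.*

*Proof.* Let $\lambda>1/\chi(\gamma)$ and $N:=\lambda|\log r|$. Corollary 4.2(a), applied to a small neighbourhood of $\gamma$, gives $\mathfrak r^{-1}(I_N(\gamma))\subseteq B(\alpha_\gamma,r)$ for small $r$. Thus $\mu(B(\alpha_\gamma,r))\ge N^{-2}$, and so $\Theta(\alpha_\gamma)\le\Lambda\lambda^2$. Letting $\lambda$ decrease to $1/\chi(\gamma)$ proves the inequality.

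For the converse, choose $r_k\to0$ with $h(2r_k)(\log r_k)^2\to\Lambda$. Almost every $\gamma$ satisfies the conclusion of Lemma 6.1 simultaneously for all the sequences $N_k=\lambda|\log r_k|$ with $\lambda>0$ rational. Fix such a $\gamma$ and a positive rational $\lambda<1/\chi(\gamma)$.

By Corollary 4.2(b), for large $k$ the steps at both endpoints of $I_{N_k}(\gamma)$ are longer than $r_k$. Hence $\mu(B(\alpha_\gamma,r_k))\le|I_{N_k}(\gamma)|$, and so $\Theta(\alpha_\gamma)\ge\Lambda\lambda^2$. Let $\lambda$ increase to $1/\chi(\gamma)$. ∎

*Proof of Theorem 2.2(iii).* We use the standard density argument for packing measures (compare [18]), which we include because $h$ need not be doubling. Let $F\subseteq E$ be Borel and let $0<s<\infty$.

Suppose that $\Theta<s$ on $F$, and let $O\supseteq F$ be an open subset of $(0,\infty)$. The Borel sets
$$F_n:=\{x\in F:B(x,r)\subseteq O\text{ and }h(2r)\le s\mu(B(x,r))\text{ for all }r\le1/n\}$$
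increase to $F$, and satisfy $\mathcal P^h(F_n)\le\mathcal P_0^h(F_n)\le s\mu(O)$. Hence $\mathcal P^h(F)\le s\mu(F)$.

Suppose instead that $\Theta>s$ on $F$, and let $F'\subseteq F$. By the Vitali covering theorem for Radon measures [14, Theorem 2.8], $\mu$-almost all of $F'$ is covered by disjoint balls $B(x,r)$ with $x\in F'$, with radii below any prescribed bound, and with $h(2r)>s\mu(B(x,r))$. Thus $\mathcal P_0^h(F')$ is at least $s$ times the outer $\mu$-measure of $F'$. Hence $\mathcal P^h(F)\ge s\mu(F)$.

Now let $0<\Lambda<\infty$ and $\eta>0$. Partition $Y$ into countably many Borel sets, on each of which $\chi$ varies by a factor less than $1+\eta$. On each piece, Lemma 6.2 allows us to apply the first inequality, and to apply the second after removing a $\mu$-null set. Summing and letting $\eta\to0$ gives the stated formula. The cases $\Lambda=0$ and $\Lambda=\infty$ follow by letting $s\to0$ in the first inequality and $s\to\infty$ in the second. ∎

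*Proof of Theorem 2.2(iv).* Put $N:=\lambda|\log\varepsilon|$. If $\lambda>1/\min_L\chi$, then Corollary 4.2(a) and (3.3) give
$$\mathcal N_L(\varepsilon)\le\big(3\pi^{-2}|L|+o(1)\big)N^2.$$
If $\lambda<1/\max_L\chi$, choose one point of $E$ above each interval of order $N$ contained in $L$. By Corollary 4.2(b) these points are more than $\varepsilon$ apart, which gives the reverse inequality for such $\lambda$.

Now cut $L$ at finitely many rational points. The corresponding parts of $E_L$ are separated by steps, so their covering numbers add when $\varepsilon$ is small. The two bounds then give upper and lower Riemann sums for $\int_L\chi^{-2}$. Refining the partition proves the first asymptotic formula.

For the second, fix $p/q\in L$ and $\lambda>1/\chi(p/q)$. For small $\varepsilon$ there is an interval $I\subset L$ of order $N$ with endpoint $p/q$. It has length at least $1/(qN)$, and $|\mathfrak r^{-1}(I)|<\varepsilon$ by Corollary 4.2(a) applied near $p/q$. Therefore
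$$\liminf_{\varepsilon\to0}\omega_L(\varepsilon)|\log\varepsilon|\ge\chi(p/q)/q.$$

Conversely, let $\varepsilon_k\to0$, and let $\alpha_k<\beta_k$ attain $\omega_L(\varepsilon_k)$. Passing to a subsequence, we may suppose that $\mathfrak r(\alpha_k)$ and $\mathfrak r(\beta_k)$ converge to some $\gamma\in L$. Take $\lambda<1/\chi(\gamma)$ and $N_k:=\lambda|\log\varepsilon_k|$. By Corollary 4.2(b), for large $k$ the interval $(\mathfrak r(\alpha_k),\mathfrak r(\beta_k))$ contains no fraction of denominator at most $N_k$. It thus lies in an interval of order $N_k$. If $d_k$ is the smaller denominator of that interval, then
$$\omega_L(\varepsilon_k)\le\frac1{d_k\max\{N_k/2,\,N_k-d_k\}}.$$
Along a further subsequence, either $d_k\to\infty$ or $d_k$ equals a constant $q$. In the first case $\omega_L(\varepsilon_k)|\log\varepsilon_k|\to0$. In the second case $\gamma$ is a fraction with denominator $q$, and the upper limit is at most $1/(q\lambda)$. Letting $\lambda$ increase to $1/\chi(\gamma)$ completes the proof of Theorem 2.2. ∎

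## 7. Algebraic independence

We prove Theorem 2.5 by Liouville's method, using the endpoints of steps as approximations. We require the elementary properties of the absolute logarithmic Weil height, together with Liouville's inequality: a nonzero algebraic number of degree at most $d$ and height at most $H$ has modulus at least $e^{-dH}$ (see [19, Chapter 3] or [13]).

*Proof of Theorem 2.5.* Restrict $n$ to a sequence along which $q_{n+1}/q_n^2\to\infty$. Interchanging $A_0$ and $A_1$ replaces $\gamma$ by $1-\gamma$ and $(\alpha,\varrho)$ by $(1/\alpha,\varrho/\alpha)$. We may therefore assume that $p_n/q_n<\gamma$ along this sequence. Let $\beta_n$ be the right endpoint of the step at $p_n/q_n$.

Write $p/q=p_n/q_n$, and choose the Farey interval $(p/q,p'/q')$ with $q'\le q$. Let $U,V$ be the corresponding matrices, and put $\xi:=\operatorname{tr}(P_UV)$. By Lemma 3.4 and the identity $p'q-pq'=1$,
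$$\beta_n=\rho(U)^{q'}\xi^{-q},\qquad\varrho(\beta_n)=\rho(U)^{1/q}\beta_n^{p/q}=\rho(U)^{p'}\xi^{-p}.$$
The matrices $U$ and $V$ are products of at most $q$ copies of $A_0$ and $A_1$. Their entries thus lie in a fixed number field and have height $O(q)$. Since $P_U=(U-\rho'\mathrm{Id})/(\rho(U)-\rho')$ with $\rho'=\det U/\rho(U)$, the numbers $\rho(U)$ and $\xi$ lie in an extension of degree at most two and also have height $O(q)$. Hence $\beta_n$ and $\varrho(\beta_n)$ lie in a field of bounded degree and have height $O(q_n^2)$.

Define
$$x_n:=\log\frac{\alpha_\gamma}{\beta_n},\qquad y_n:=\gamma x_n-\log\frac{\varrho(\alpha_\gamma)}{\varrho(\beta_n)}=\int_{\beta_n}^{\alpha_\gamma}\big(\gamma-\mathfrak r(\alpha)\big)\frac{d\alpha}\alpha,$$
where the last equality uses (3.2). We have $0<y_n\le(\gamma-p_n/q_n)x_n$. Proposition 4.1, applied to $(p_n/q_n,p_{n+1}/q_{n+1})$, gives
$$x_n\le\exp\big(-(\chi(\gamma)+o(1))q_{n+1}\big).\tag{7.1}$$
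To bound $y_n$ from below, note that
$$\frac{p_n}{q_n}<\frac{2p_n+p_{n+1}}{2q_n+q_{n+1}}<\frac{p_n+p_{n+1}}{q_n+q_{n+1}}<\gamma.$$
The second of these fractions is at distance at least $1/(6q_{n+1}^2)$ from $\gamma$. Since $q_n=o(q_{n+1})$, its step has length $\exp(-(\chi(\gamma)+o(1))q_{n+1})$. Integrating over this step alone gives a lower bound for $y_n$ of the same form. Consequently
$$y_n/x_n\to0\qquad\text{and}\qquad y_n/x_n=x_n^{o(1)}.\tag{7.2}$$

Suppose now that a nonzero $F\in\mathbb Z[X,Y]$ vanishes at $(\alpha_\gamma,\varrho(\alpha_\gamma))$. The algebraic number $F(\beta_n,\varrho(\beta_n))$ has bounded degree, height $O(q_n^2)$ and modulus $O(x_n)$. By (7.1) and Liouville's inequality it is zero for all large $n$ in our sequence. Thus the entire function
$$G(x,y):=F\big(\alpha_\gamma e^{-x},\,\varrho(\alpha_\gamma)e^{y-\gamma x}\big),$$
which is not identically zero, vanishes at $(x_n,y_n)$.

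Among the nonzero terms of least total degree $d$ in the Taylor series of $G$ at the origin, let $gx^{d-j}y^j$ be the one with least $j$. By the first part of (7.2),
$$G(x_n,y_n)=x_n^d\Big((g+o(1))(y_n/x_n)^j+O(x_n)\Big).$$
By the second part of (7.2) this is nonzero for large $n$. This contradiction proves the theorem. ∎
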